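# Approximating the Densest Bounded-Degree Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

A subgraph of maximum density (edge capacity per node) can be found in polynomial time, and Leibovich gave approximation schemes for the cases where the subgraph must be a path or a tree. We ask what happens if the only requirement is that its maximum degree be at most a fixed $\Delta\ge 3$.

The decomposition method for paths and trees gives ratio $2/\Delta-\varepsilon$. We prove that this is optimal: unless NP = RP, ratio $2/\Delta+\varepsilon$ is impossible, even for unit capacities. Under the same assumption, no polynomial time algorithm can find a bounded-degree subgraph of density above $1+\varepsilon$ in every graph that has a $\Delta$-regular subgraph.

The reduction uses graphs of large average degree in which all bounded-degree subgraphs are nearly forests. We also determine how many edges such graphs can have. For every $\rho>1$ and every $\Delta$ that is large in terms of $\rho$, we find the order of magnitude of the number of edges that forces a subgraph of maximum degree at most $\Delta$ and density at least $\rho$. It drops from $n\log\log n$ to $n\log^*n$, then to $n\log^{**}n$, and so on, as $\rho$ passes below $2,\ 4/3,\ 8/7,\dots$

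## Contents

1. Introduction
2. An algorithm for bounded-degree properties
3. General framework
4. Hardness of Densest Degree-$\Delta$ Subgraph
5. Forcing a dense bounded-degree subgraph
6. Conclusions

## 1 Introduction

### 1.1 Density problems with a degree bound

For a graph $G=(V,E)$ with nonnegative edge capacities $c$, write $\sigma(G)=c(E)/|V|$ for its *density*. Leibovich [13] studied the Densest $\Pi$-Subgraph problem, which asks for a subgraph of maximum density that has a property $\Pi$. He obtained a PTAS for paths and for trees by cutting an optimal solution into pieces of constant size. When $\Pi$ imposes no condition, the problem is polynomial.

We consider a property that lies between these cases. A *$\Delta$-subgraph* is a nonempty subgraph of maximum degree at most $\Delta$.

**Densest Degree-$\Delta$ Subgraph:**
*Instance:* A graph $G$ with nonnegative edge capacities.
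*Objective:* Find a $\Delta$-subgraph of $G$ of maximum density.

Maximizing the total capacity of a $\Delta$-subgraph is a $b$-matching problem, and hence is polynomial [18]. So the density objective and the degree bound are each easy to handle alone. For the two together, the method of [13] loses a factor of $\Delta/2$, because a $\Delta$-regular graph of large girth has no small dense pieces. Can another method do better?

### 1.2 This paper

We show that none can, unless NP = RP.

**Theorem 1.1** *Fix $\Delta\ge3$ and $\varepsilon>0$. Densest Degree-$\Delta$ Subgraph admits a polynomial time $(2/\Delta-\varepsilon)$-approximation algorithm. Unless NP = RP, it admits no polynomial time $(2/\Delta+\varepsilon)$-approximation algorithm, even for unit capacities.*

Here an approximation algorithm must return a subgraph. The hardness follows from the next statement, since a $\Delta$-regular graph has density $\Delta/2$. Capacities are $1$ unless stated otherwise.

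**Theorem 1.2** *Fix integers $\Delta,B,g\ge3$ and $\varepsilon>0$. Unless NP = RP, there is no polynomial time algorithm that, given a graph containing a bipartite $\Delta$-regular subgraph of girth at least $g$, finds a $B$-subgraph of density greater than $1+\varepsilon$.*

Any cycle has density $1$, so one cannot do essentially better than return a cycle, even when the degree bound is relaxed to an arbitrary constant.

Theorem 1.2 needs graphs of large average degree that have no bounded-degree subgraph much denser than a cycle. Otherwise, passing to a densest subgraph would reveal a good solution. This leads to an extremal question. Let $\mathrm{ex}(n,\Delta,\rho)$ be the maximum number of edges in an $n$-node graph with no $\Delta$-subgraph of density at least $\rho$. Write $f^{(x)}$ for the $x$-fold iterate of $f$, and define
$$A_0(x)=2^x,\qquad A_{k+1}(x)=A_k^{(x)}(1),\qquad \lambda_k(n)=\min\{x\ge1: A_k(x)\ge n\}.$$
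Thus $\lambda_1=\log^*$, $\lambda_2=\log^{**}$, and so on through the inverse Ackermann hierarchy.

**Theorem 1.3** *Fix integers $k\ge1$, $\Delta\ge3$ and a real $\rho>1$.*

1. *If $\rho\le \dfrac{2^k}{2^k-1+2/\Delta}$, then $\mathrm{ex}(n,\Delta,\rho)=O(n\lambda_k(n))$.*
2. *If $\rho> \dfrac{2^{k+1}}{2^{k+1}-1+1/\Delta}$, then $\mathrm{ex}(n,\Delta,\rho)=\Omega(n\lambda_k(n))$.*

For every $\Delta\ge4$ and every $k$, the two ranges overlap. For every fixed $\rho>1$ and all $\Delta\ge\Delta_0(\rho)$, we get the following classification. Its first row is essentially known [9, 16].

| Density $\rho$ | $\mathrm{ex}(n,\Delta,\rho)$ |
|---|---|
| $\rho\ge2$ | $\Theta(n\log\log n)$ |
| $4/3\le\rho<2$ | $\Theta(n\log^*n)$ |
| $8/7\le\rho<4/3$ | $\Theta(n\log^{**}n)$ |
| $\frac{2^{k+1}}{2^{k+1}-1}\le\rho<\frac{2^k}{2^k-1}$ | $\Theta(n\lambda_k(n))$ |

### 1.3 Some previous work

Deciding whether a graph has a cubic subgraph is NP-complete [8], so Densest Degree-3 Subgraph is NP-hard. We are not aware of earlier inapproximability results for this problem. Amini et al. [3] studied connected bounded-degree subgraphs of maximum total capacity. Lee and Manurangsi [12] proved hardness $d/2-o(d)$ for 2-CSPs of degree $d$, assuming the Unique Games Conjecture. There the degree bound is on the input, and the choice of one label per variable is part of the problem. Our solutions obey no such restriction.

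The extremal question extends the Erdős–Sauer problem on regular subgraphs. Pyber, Rödl and Szemerédi [16] constructed graphs with $\Omega(n\log\log n)$ edges and no cubic subgraph. Janzer and Sudakov [9] showed that $O(n\log\log n)$ edges force a $\Delta$-regular subgraph. We use the following result of [16] (see [9, Theorem 3.8]).

**Theorem 1.4 ([16])** *For every $\Delta$ there is $c_\Delta$ such that, for $K\ge2$, every graph of maximum degree at most $K$ and density at least $c_\Delta\log K$ has a $\Delta$-regular subgraph.*

The construction of [16] uses layers of very different degrees, an idea on which Section 3 is built. In a recent variant by Nguyen and Walczak [14], all $\Delta$-subgraphs have average degree below $6$. Theorem 1.3 gives graphs of unbounded average degree with the optimal bound $2+\varepsilon$. Draganić [7] constructed graphs of average degree $\Omega(\log^*n)$ with no subgraph that expands in a certain strong sense. Ackermann-type recursions appear in [1, 2], and degree intervals are used to prove an inverse Ackermann upper bound for cycles with many chords in [4].

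Our reduction also uses three standard tools: the noise test of [10], the zig-zag product [17], and random sparsification [19].

## 2 An algorithm for bounded-degree properties

This section is a direct application of the method of [13], and proves the first part of Theorem 1.1. By [13, Lemma 3.2], the edges of a tree with at least $\ell$ edges can be partitioned into subtrees having between $\ell$ and $3\ell$ edges each.

**Lemma 2.1** *Let $\Pi$ be a property closed under taking subgraphs, all of whose members have maximum degree at most $\Delta$, where $\Delta\ge2$. For every fixed $\ell$, Densest $\Pi$-Subgraph admits a polynomial time $\frac2\Delta\cdot\frac{\ell}{\ell+1}$-approximation algorithm.*

**Proof:** Enumerate the connected subgraphs with at most $3\ell$ edges, and return the densest one that has property $\Pi$.

Let $H$ be an optimal solution. We may assume that it is connected and has more than $3\ell$ edges. Take a spanning tree of $H$, and replace every other edge $uv$ by an edge from $u$ to a new copy of $v$. Partition the resulting tree as above. This partitions $E(H)$ into connected subgraphs $H_i$ with at most $3\ell$ edges and with $|V(H_i)|\le(1+1/\ell)|E(H_i)|$. Hence
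$$\sum_i|V(H_i)|\le(1+1/\ell)|E(H)|\le(1+1/\ell)\frac\Delta2|V(H)|.$$
The capacities of the $H_i$ sum to that of $H$, so some $H_i$ has the required density. □

**Remark:** By Theorem 1.2, the ratio $2/\Delta$ is optimal (unless NP = RP) for every such $\Pi$ that contains all bipartite $\Delta$-regular graphs of sufficiently large girth, where $\Delta\ge3$. For example, one may also require the solution to be bipartite, triangle-free, or $\Delta$-edge-colorable.

## 3 General framework

We describe a way of merging nodes that creates almost no new dense bounded-degree subgraphs. Nodes are merged in groups of very different sizes, and two groups of the same size class are kept far apart. For a given subgraph, the much larger groups are too few to matter, and the much smaller groups behave like a sparse random graph. Only one size class remains, and it is scattered.

### 3.1 Merging nodes in stages

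Let $\Gamma$ be a graph of maximum degree at most $d$. Suppose its nodes are partitioned into $N$ *clouds* of size $Q$, and every cloud is joined by edges to at most $b$ other clouds.

Fix integers $h,C\ge2$ and a power of two $D_1\ge2$, and let $D_{j+1}=D_j^C$. There will be $m$ stages, and we assume that $D_m$ divides $Q$. Order each cloud uniformly at random, independently of the others. For $j\le m$, cutting these orders into intervals of length $D_j$ gives the *$j$-blocks*. These partitions are nested.

A node set is *$r$-scattered* if its pairwise distances are at least $r$. Let $G_0=\Gamma$. Stage $j$ obtains $G_j$ from $G_{j-1}$ as follows.

1. Choose a possibly empty set $X_j$ of nodes of $\Gamma$, none chosen before, that is $2h$-scattered in $G_{j-1}$.
2. In every $j$-block that meets $X_j$, merge the nodes of $X_j$ into a single node of *level* $j$.

We call $X_1,\dots,X_m$ a *schedule* if these sets cover $V(\Gamma)$, and we write $G=G_m$.

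No loops or parallel edges arise, so we identify the edge sets of all the $G_j$. The maximum degree of $G_j$ is at most $dD_j$. If $\Gamma$ has girth at least $2h$, then so does every $G_j$. Indeed, a cycle of $G_j$ either is a cycle of $G_{j-1}$ or contains a path of $G_{j-1}$ between two distinct nodes of $X_j$.

A cloud contains at most $Q/D_j$ nodes of level $j$. Hence
$$\text{a cloud contains at most } 2Q/D_j \text{ nodes of } G \text{ of level at least } j. \tag{1}$$

For a subgraph $F$ of $G$, let $\tilde F$ be the subgraph of $\Gamma$ formed by the edges of $F$ and their ends. If $F$ is a $B$-subgraph, then each node of $F$ has at most $B$ preimages in $\tilde F$.

**Lemma 3.1** *There is $m=m(d,h,C,D_1)$ such that, for every $\Gamma$ and every choice of blocks, a schedule with $m$ stages exists and can be found in polynomial time.*

**Proof:** For $r$ a power of two and $j\ge1$, define
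$$\Phi_r(j)=j+1\ \text{ if } r\ge2h,\qquad \Phi_r(j)=\Phi_{2r}^{(\kappa)}(j)\ \text{ with }\kappa=(dD_j)^{2r}\ \text{ otherwise}.$$
We show by downward induction on $r$ that any set $X$ of unchosen nodes that is $r$-scattered in $G_j$ can be covered by stages $j+1,\dots,\Phi_r(j)$, choosing no other nodes. For $r\ge2h$, one stage suffices.

Let $r<2h$. In $G_j$, fewer than $\kappa$ other nodes are at distance less than $2r$ from any given node. So we can greedily split $X$ into $\kappa$ classes that are $2r$-scattered in $G_j$. We process the classes one after another. By induction, it suffices to show that each class $Y$ is still $2r$-scattered when its turn comes.

Since stage $j$, only nodes of $X\setminus Y$ have been merged. Consider a path in the current graph between distinct $y,y'\in Y$. If it avoids the nodes created since stage $j$, it is a path of $G_j$ and has length at least $2r$. Otherwise, its part from $y$ to the first such node is a path of $G_j$ between distinct nodes of $X$, and so has length at least $r$. The same holds for its part from the last such node to $y'$. So the length is again at least $2r$.

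Finally, take $X_1=\emptyset$, $X=V(\Gamma)$ and $m=\Phi_1(1)$. □

### 3.2 Bounded-degree subgraphs of the merged graph

**Lemma 3.2** *Let $d,b,B\ge1$ and $h\ge2$ be integers, let $0<\varepsilon<1$, and put*
$$\gamma=\frac{\varepsilon}{6B},\qquad \beta=\frac{h-1+d}{h-1+d/B}.$$
*There is $C=C(d,b,B,\varepsilon)$ such that the following holds for all $D_1$ and $m$. Suppose that $\Gamma$ has girth at least $\max\{2h,1/\gamma\}$. Then, with probability at least $1-2ND_{m+1}^2/Q$ over the blocks, for every schedule with $m$ stages and every $B$-subgraph $F$ of $G$, either $\sigma(F)\le\beta+\varepsilon$ or $\tilde F$ has a subgraph of density at least $1+\gamma$.*

Set $L=2B(b+2)/\varepsilon$, $\Lambda=Be^{2L}$ and $\delta_j=\Lambda/D_{j+1}$. Choose $C$ so that
$$(2\Lambda D^{1-C})^\gamma\le\frac1{16(d+2D)}\qquad\text{for all } D\ge2. \tag{2}$$
In particular, $2D_j\delta_j\le1$ and $D_{j+1}/D_j\ge e^L$.

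A *$j$-link* is a pair of distinct nodes of $\Gamma$ in the same $j$-block. A *$j$-tangle* consists of:

- a set $Z$ of $z$ nodes of $\Gamma$, at most $\delta_jQ$ in each cloud;
- a tree on $Z$ made of edges of $\Gamma$ and $j$-links;
- $\lfloor\gamma z\rfloor+2$ further $j$-links inside $Z$, such that all the links used form a forest.

**Claim 3.3** *With probability at least $1-2ND_{m+1}^2/Q$, there is no $j$-tangle for any $j\le m$.*

**Proof:** We count candidates, in which a link may be any pair within a cloud. A candidate with $p$ links is realized with probability at most $(2D_j/Q)^p$. To see this, root the trees of its link forest and expose the positions of their nodes, parents first. At most $Q/2$ positions in any cloud are ever exposed. So a node lands in its parent's block with conditional probability at most $2D_j/Q$.

The spanning tree has $NQ$ possible roots and at most $4^z$ shapes. Each further node has at most $d$ choices if it is attached by an edge, and at most $Q$ if it is attached by a link. Orient the additional links so that their tails are distinct. There are at most $2^z$ sets of tails, and at most $\min\{z,\delta_jQ\}$ choices for each head. By (2), the expected number of $j$-tangles on $z$ nodes is therefore at most
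$$NQ\,8^z(d+2D_j)^z\Big(\frac{2D_jz}{Q}\Big)^2(2D_j\delta_j)^{\lfloor\gamma z\rfloor}\le\frac{2ND_jD_{j+1}}{\Lambda Q}\,z^22^{-z}.$$
Since $\sum_z z^22^{-z}=6$ and $\Lambda\ge12$, the sum over $z$ is at most $ND_{j+1}^2/Q$. Summing over $j$ gives the claim. □

From now on, assume that there are no tangles. Fix a schedule and a $B$-subgraph $F$ of $G$ such that all subgraphs of $\tilde F$ have density below $1+\gamma$.

**Claim 3.4** *Let $j\le m$. If $F'\subseteq F$ has only nodes of level at most $j$, and at most $\delta_jQ/B$ nodes in each cloud, then $|E(F')|\le(1+\varepsilon/2)|V(F')|$.*

**Proof:** We may assume that $F'$ is connected and has $s\ge2$ nodes. Let $\tilde F'$ have $z\le Bs$ nodes and $k$ components. A component with $z'$ nodes either is a tree or, by the girth assumption, has $z'\ge1/\gamma$. In both cases it has at most $z'-1+2\gamma z'$ edges. Thus
$$|E(F')|\le z-k+2\gamma z.$$

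For each node of $F'$, connect its preimages in $\tilde F'$ by a tree of $j$-links. This gives a forest of $z-s$ links. As $F'$ is connected, $k-1$ of these links extend a spanning forest of $\tilde F'$ to a tree. There is no $j$-tangle, so the number of remaining links satisfies $z-s-k+1\le\gamma z+1$. Consequently
$$|E(F')|\le s+3\gamma z\le(1+\varepsilon/2)s. \qquad\Box$$

**Proof of Lemma 3.2:** Let $s=|V(F)|$, and let $s_U$ be the number of nodes of $F$ in a cloud $U$. Choose $\theta$ with $\ln\theta$ uniform in $[L,2L]$. The *rank* of $U$ is the largest $j\le m+1$ with $s_U\le\theta Q/D_j$. It exists by (1). We delete two types of edges from $F$.

- *Edges at nodes whose level exceeds the rank of their cloud.* Only clouds of rank $j<m$ have such nodes. By (1), such a cloud $U$ has at most $2Q/D_{j+1}<2s_U/\theta\le2s_U/L$ of them. So at most $2Bs/L$ edges are deleted.

- *Edges between clouds of different ranks.* Let $U,U'$ be adjacent clouds with $0<s_U\le s_{U'}$. At most $Bs_U$ edges of $F$ join them. Their ranks differ only if $s_U\le\theta Q/D_j<s_{U'}$ for some $j$. The variables $\ln(\theta Q/D_j)$ are uniform on intervals of length $L$ with disjoint interiors, so this has probability at most $\ln(s_{U'}/s_U)/L$. The expected loss is at most $Bs_{U'}/L$ for this pair, and at most $bBs/L$ in total.

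Fix $\theta$ for which at most $(b+2)Bs/L=\varepsilon s/2$ edges are deleted. The remaining edges form node-disjoint subgraphs $F_1,\dots,F_{m+1}$, where $F_j$ lies in the clouds of rank $j$ and has only nodes of level at most $j$. It suffices to prove that $|E(F_j)|\le(\beta+\varepsilon/2)|V(F_j)|$.

Let $F_j^*$ be the subgraph of $G_{j-1}$ formed by the edges of $F_j$. Call its nodes in $X_j$ *terminals*, where $X_{m+1}=\emptyset$. Terminals have degree at most $d$ and are $2h$-scattered. In particular, $F_1$ has no edges. For $j\ge2$, the non-terminals are the nodes of $F_j$ of level at most $j-1$. Each cloud contains at most $e^{2L}Q/D_j=\delta_{j-1}Q/B$ of them, so Claim 3.4 applies to every subgraph on non-terminals.

Call a component of $F_j^*$ *large* if it has at least $h-1$ non-terminals per terminal. A component with two or more terminals is large, since the balls of radius $h-1$ around them are disjoint and each contains at least $h-1$ non-terminals. So a component that is not large has one terminal and at most $h-1$ nodes. By the girth of $G_{j-1}$ it is a tree, and hence has as many edges as non-terminals.

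Let $p$ be the total number of non-terminals, and let $a$ be the number of edges at terminals of large components. Then
$$a\le\frac{dp}{h-1},\qquad |E(F_j)|\le(1+\varepsilon/2)p+a,\qquad |V(F_j)|\ge p+a/B.$$
The last inequality holds because $F_j$ has maximum degree at most $B$. The first gives $p+a\le\beta(p+a/B)$, and the lemma follows. □

## 4 Hardness of Densest Degree-$\Delta$ Subgraph

We first show that it is hard to detect a small non-expanding set that is spread evenly over the clouds. We then sample a sparse graph and merge its nodes. Merging leaves so few nodes in each cloud that every $B$-subgraph is automatically small in every cloud.

### 4.1 A hard expansion problem

A *unique game* consists of a multigraph, an alphabet $\Sigma$, and a permutation $\pi_\alpha$ of $\Sigma$ for every *arc* $\alpha$ (an edge with a direction). The reverse arc $\bar\alpha$ carries the inverse permutation. A labeling $\psi$ satisfies an arc $\alpha$ from $u$ to $v$ if $\pi_\alpha(\psi(u))=\psi(v)$. The *value* is the maximum fraction of arcs that a labeling satisfies. We use the following consequence of the 2-to-2 Games Theorem.

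**Theorem 4.1 ([11])** *For every $s>0$ there is $\Sigma$ such that it is NP-hard to distinguish unique games over $\Sigma$ of value at least $1/3$ from those of value at most $s$.*

Expectations and inner products below refer to uniform measures. Let $\mathsf T$ be the operator on $[q]^\Sigma$ that independently keeps each coordinate with probability $1/2$ and otherwise resamples it. Let $I_i^{\le\ell}(f)$ be the degree-$\ell$ influence of coordinate $i$ on $f$. For $f$ with values in $[0,1]$, we have $\sum_iI_i^{\le\ell}(f)\le\ell$. The next statement is [6, Theorem 3.1], with its Gaussian term bounded by hypercontractivity [15].

**Theorem 4.2 ([6])** *For every $q\ge2$ and $\zeta>0$ there are $\ell$ and $\tau>0$, independent of $\Sigma$, such that the following holds. If $f,f':[q]^\Sigma\to[0,1]$ satisfy $\min\{I_i^{\le\ell}(f),I_i^{\le\ell}(f')\}<\tau$ for all $i$, then*
$$\langle f,\mathsf Tf'\rangle\le(\mathbb Ef\cdot\mathbb Ef')^{2/3}+\zeta.$$

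In the next lemma it is essential that $b$ and $\delta$ do not depend on $q$.

**Lemma 4.3** *For every $0<\eta<1$ there are $b$ and $\delta\in(0,1)$ such that the following problem is NP-hard for all $q\ge2$ and $\zeta>0$. The input is a symmetric stochastic matrix $W$ on a set $\Omega$ partitioned into clouds of equal size, where each cloud has nonzero entries to at most $b$ clouds. One must distinguish two cases.*

*Yes: Some set $S_0$ contains exactly a $1/q$ fraction of every cloud and has $\langle1_{S_0},W1_{S_0}\rangle\ge1/(6q)$.*

*No: Every $f:\Omega\to[0,1]$ with average at most $\delta$ on each cloud has $\langle f,Wf\rangle\le\frac\eta2\mathbb Ef+\zeta$.*

**Proof:** There is $r=r(\eta)$ such that, on any number of nodes, one can construct in polynomial time an $r$-regular multigraph whose nontrivial normalized eigenvalues are at most $\eta/8$ in absolute value. (Add loops to the standard expanders, c.f. [5], and take a power.) Set $b=r^2$ and $\delta=(\eta/4)^3$. Take $\ell,\tau$ from Theorem 4.2 for $q$ and $\zeta/2$, and a game from Theorem 4.1 with $s=(\zeta/2)(\tau/\ell)^2$.

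Let $\Omega$ consist of the pairs $(\alpha,x)$, where $\alpha$ is an arc and $x\in[q]^\Sigma$. There is one cloud for each arc. For every node of the game, place an expander on the arcs leaving it. Define three symmetric stochastic matrices by their moves from $(\alpha,x)$:

- $\mathsf X$ replaces $\alpha$ by a random neighbor in its expander.
- $\mathsf J$ replaces $\alpha$ by a uniformly random arc with the same tail.
- $\mathsf A$ moves to $(\bar\alpha,y)$, where independently for each $i$ we have $y_{\pi_\alpha(i)}=x_i$ with probability $1/2$, and otherwise $y_{\pi_\alpha(i)}$ is uniform.

Let $W=\mathsf X\mathsf A\mathsf X$. Each cloud has nonzero entries to at most $r^2$ clouds.

Suppose $\psi$ satisfies at least a third of the arcs. Let $S_0$ consist of the pairs $(\alpha,x)$ with $x_{\psi(u)}=1$, where $u$ is the tail of $\alpha$. This set is invariant under $\mathsf X$. A step of $\mathsf A$ from a uniform point of $S_0$ stays in $S_0$ with probability at least $\frac13\cdot\frac12$. So we are in the Yes case.

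Suppose the value is at most $s$, and let $f$ have average at most $\delta$ on each cloud. Since $\|\mathsf X-\mathsf J\|\le\eta/8$ and $\|f\|_2^2\le\mathbb Ef$,
$$\langle f,Wf\rangle\le\langle\mathsf Jf,\mathsf A\mathsf Jf\rangle+\tfrac\eta4\mathbb Ef.$$
Write $\mathsf Jf(\alpha,x)=f_u(x)$, where $u$ is the tail of $\alpha$, and let $\mu_u=\mathbb Ef_u\le\delta$. The list $\Sigma_u=\{i:I_i^{\le\ell}(f_u)\ge\tau\}$ has size at most $\ell/\tau$. Labeling each node by a random member of its list shows that at most an $s(\ell/\tau)^2=\zeta/2$ fraction of the arcs $\alpha=(u,v)$ have $\pi_\alpha(\Sigma_u)\cap\Sigma_v\ne\emptyset$.

Each of these arcs contributes at most $1$ to the average over arcs that defines $\langle\mathsf Jf,\mathsf A\mathsf Jf\rangle$. By Theorem 4.2, every other arc contributes at most
$$(\mu_u\mu_v)^{2/3}+\zeta/2\le\delta^{1/3}(\mu_u+\mu_v)/2+\zeta/2.$$
The average is therefore at most $\frac\eta4\mathbb Ef+\zeta$, and we are in the No case. □

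### 4.2 The construction

Fix $\Delta,B,g,\varepsilon$ as in Theorem 1.2, with $\varepsilon<1$. We will use Lemma 3.2 with $\varepsilon/2$ in place of $\varepsilon$, so let $\gamma=\varepsilon/(12B)$. Choose constants in the following order.

1. Take an integer $d_0$ with $d_0/200\ge c_\Delta\log(10d_0)$, and let $d=10d_0$.
2. Take $h$ with $d/(h-1)\le\varepsilon/2$, so that $\beta\le1+\varepsilon/2$. Increase $g$, if needed, so that $g\ge\max\{2h,1/\gamma\}$.
3. Take $\eta>0$ with $(ed_0\eta/\gamma)^\gamma\le1/(8d_0)$, and then $b,\delta$ from Lemma 4.3.
4. Take $C$ from Lemma 3.2, a power of two $D_1\ge4B/\delta$, and $m$ from Lemma 3.1.
5. Let $q=10D_m$ and $\zeta=\eta\delta/(4000q)$.
6. Let $M_0$ be a sufficiently large multiple of $D_m$. Constants hidden in $O(\cdot)$ below do not depend on $M_0$.

Given an instance $W$ of Lemma 4.3 with $N$ clouds, replace each point of $\Omega$ by $M=M_0|\Omega|$ copies. This gives $n=M|\Omega|$ nodes in $N$ clouds of size $Q\ge M$. For copies $x,y$ of $\omega,\omega'$, let $w(x,y)=W(\omega,\omega')/M$. The matrix $w$ is symmetric and stochastic, with entries at most $1/M$.

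For a node set $Z$, let $w(Z)=\sum_{x,y\in Z}w(x,y)$. Then $w(Z)=n\langle f,Wf\rangle$, where $f(\omega)$ is the fraction of the copies of $\omega$ that lie in $Z$. Thus, in the No case,
$$w(P)\le\eta|P|/2+\zeta n\quad\text{whenever $P$ has at most $\delta Q$ nodes in each cloud.} \tag{3}$$

Form $\Gamma_0$ by joining each pair of distinct nodes $x,y$ independently with probability $d_0w(x,y)$. Obtain $\Gamma$ by deleting every edge of $\Gamma_0$ that has an end of degree above $d$ or lies on a cycle of length below $g$. Finally, choose random blocks and obtain $G$ by Lemma 3.1. The conclusion of Lemma 3.2 holds with probability $1-O(N/Q)=1-O(1/M_0)$.

**Lemma 4.4** *With probability $1-O(1/M_0)$, the node set $Z$ of every connected subgraph of $\Gamma_0$ of density at least $1+\gamma$ satisfies $w(Z)>\eta|Z|$.*

**Proof:** Such a subgraph on $z$ nodes contains a spanning tree and $t=\lceil\gamma z\rceil+1\ge2$ further edges. As $w$ is stochastic, the expected number of trees on $z$ nodes in $\Gamma_0$ is at most $n(4d_0)^z$.

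Condition on the presence of a tree whose node set $Z$ has $w(Z)\le\eta z$. We also have $w(Z)\le z^2/M$. The probability that $Z$ spans $t$ further edges is at most
$$\frac{(d_0w(Z))^t}{t!}\le\Big(\frac{ed_0w(Z)}{\gamma z}\Big)^t\le\Big(\frac{ed_0z}{\gamma M}\Big)^2\Big(\frac{ed_0\eta}{\gamma}\Big)^{\gamma z-1}.$$
By the choice of $\eta$, the total failure probability is $O(n/M^2)\sum_zz^22^{-z}=O(1/M_0)$. □

For $R\subseteq V(\Gamma)$, let $G_R$ be the subgraph of $G$ formed by the edges of $\Gamma$ that have no end in $R$.

**Lemma 4.5** *In the Yes case, with probability at least $1/250$, the graph $G_R$ has a bipartite $\Delta$-regular subgraph of girth at least $g$ for every $R$ with $|R|\le n/(1000q)$.*

**Proof:** Let $S$ consist of all copies of the points of $S_0$. Then $|S|=n/q$ and $w(S)\ge|S|/6$. The expected number of edges of $\Gamma_0$ inside $S$ is at least $d_0(1/6-1/M)|S|/2\ge d_0|S|/13$. Call such an edge *good* if it belongs to $\Gamma$ and neither end shares its $m$-block with another node of $S$.

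Condition on the presence of an edge $xy$ of $\Gamma_0$ inside $S$.

- Each end has degree above $d$ with probability at most $1/10$, by Markov's inequality.
- Each end shares its $m$-block with another node of $S$ with probability at most $D_m/q=1/10$.
- The expected number of $xy$-paths of length $i\ge2$ is at most $d_0^i/M$. So, for large $M_0$, the edge lies on a cycle of length below $g$ with probability at most $1/20$.

Thus $xy$ is good with probability at least $0.55$, and the expected number of good edges is at least $d_0|S|/25$. Their number never exceeds $d|S|/2=5d_0|S|$. Hence, with probability at least $1/250$, there are at least $d_0|S|/50$ good edges.

In that event, at most $d|R|\le d_0|S|/100$ good edges meet $R$. At least half of the others form a bipartite graph on $S$, which has density at least $d_0/200$ and maximum degree at most $d$. By Theorem 1.4, it has a $\Delta$-regular subgraph. This subgraph has girth at least $g$. Its nodes lie in distinct $m$-blocks, so no two of them are merged. □

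### 4.3 Proof of Theorem 1.2

Suppose that an algorithm as in the theorem exists. One subgraph returned by it may be too small to contradict (3), so we collect many of them greedily.

For $P\subseteq V(\Gamma)$, let $R(P)$ be the union of $P$ and all clouds that contain more than $\delta Q/2$ nodes of $P$. Note that $|R(P)|\le2|P|/\delta$. Start with $P=\emptyset$, and repeat the following steps while $|P|\le2\zeta n/\eta$.

1. Run the algorithm on $G_{R(P)}$. Reject unless it returns, within its time bound, a $B$-subgraph $F$ of this graph with $\sigma(F)>1+\varepsilon$.
2. Compute a densest subgraph of $\tilde F$ (see [13, Section 2]), and let $Z$ be the node set of one of its components. Reject unless $w(Z)>\eta|Z|$.
3. Add $Z$ to $P$.

If the loop ends without rejection, accept. Each $Z$ is nonempty and disjoint from $R(P)$, so the procedure runs in polynomial time.

*The No case.* By (1), each $Z$ has at most $2BQ/D_1\le\delta Q/2$ nodes in any cloud. So $P$ always has at most $\delta Q$ nodes in each cloud. The sets $Z$ are disjoint and $w$ is nonnegative, so $w(P)\ge\eta|P|$. By (3), we always have $|P|\le2\zeta n/\eta$. Hence the procedure never accepts.

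*The Yes case.* For large $M_0$, the conclusions of Lemmas 3.2, 4.4 and 4.5 all hold with probability at least $1/500$. Assume that they do. In every iteration,
$$|R(P)|\le\frac{4\zeta n}{\eta\delta}=\frac n{1000q},$$
so Step 1 succeeds by Lemma 4.5. Since $\sigma(F)>1+\varepsilon\ge\beta+\varepsilon/2$, Lemma 3.2 shows that a densest subgraph of $\tilde F$ has density at least $1+\gamma$. All its components have that same density, so Step 2 succeeds by Lemma 4.4. Hence the procedure accepts.

Thus the NP-hard problem of Lemma 4.3 has a randomized polynomial time algorithm with one-sided error, and NP = RP. □

This also completes the proof of Theorem 1.1.

## 5 Forcing a dense bounded-degree subgraph

### 5.1 The upper bound

Multigraphs in this section have no loops. Let $\mathcal S_k$ be the family of multigraphs obtained from a nonempty $\Delta$-regular multigraph by replacing each edge with a path of length at most $2^k$. Every member has maximum degree $\Delta$ and density at least
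$$\frac{2^k\Delta/2}{1+(2^k-1)\Delta/2}=\frac{2^k}{2^k-1+2/\Delta}.$$
So part 1 of Theorem 1.3 follows from the next lemma with $K=n$.

**Lemma 5.1** *For every $k\ge0$ there is an integer $a_k=a_k(\Delta)\ge1$ such that every multigraph $H=(V,E)$ of maximum degree at most $K$ with no subgraph in $\mathcal S_k$ has $|E|\le a_k\lambda_k(K)|V|$.*

**Proof:** A set of $\Delta$ parallel edges is a member of $\mathcal S_0$, so all multiplicities in $H$ are below $\Delta$. For $k=0$, apply Theorem 1.4 to the underlying simple graph.

Assume the lemma for $k$, and suppose $H$ has no subgraph in $\mathcal S_{k+1}$. Put $f(x)=a_k\lambda_k(x)$ and $\phi(x)=8f(x)^2$. The function $\lambda_k$ tends to infinity and is at most logarithmic. Hence there is a constant $K^*\ge1$ such that $\phi(x)<x$ and $\phi(\phi(x))\le\lambda_k(x)$ for all $x>K^*$.

Let $K_0=K$ and $K_{i+1}=\phi(K_i)$, and stop at the first $t$ with $K_t\le K^*$. Since $\lambda_k(A_{k+1}(x))=A_{k+1}(x-1)$, we have $t\le2\lambda_{k+1}(K)$. For $i<t$, let $V_i$ be the set of nodes with degree in $(K_{i+1},K_i]$. Let $V_t$ be the set of remaining nodes.

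Fix $i<t$. Let $Y_i$ consist of the nodes of $V_{i+1}\cup\dots\cup V_t$ with at least two distinct neighbors in $V_i$. Form a multigraph on $V_i$ by adding, for each $y\in Y_i$, one edge between two such neighbors. It has maximum degree at most $K_i$. It has no subgraph in $\mathcal S_k$, since subdividing the edges of such a subgraph would give a member of $\mathcal S_{k+1}$ in $H$. By induction, $|Y_i|\le f(K_i)|V_i|$.

The induction hypothesis also applies to $H[V_i\cup Y_i]$, because $\mathcal S_k\subseteq\mathcal S_{k+1}$. So this multigraph has at most
$$f(K_i)\big(1+f(K_i)\big)|V_i|\le\tfrac14K_{i+1}|V_i|\le\tfrac14\sum_{v\in V_i}\deg_H(v)$$
edges. Summed over $i$, these bounds account for at most $|E|/2$ edges.

Every other edge either lies inside $V_t$ or joins some $V_i$ to a node of a later class that has only one neighbor in $V_i$. Therefore $|E|/2\le(K^*/2+t\Delta)|V|$, which proves the lemma for $k+1$. □

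### 5.2 The lower bound

We now prove part 2 of Theorem 1.3. Let $\Gamma$ be a perfect matching on a single cloud of size $Q$. Apply Lemma 3.2 with $d=b=1$, $B=\Delta$ and $h=2^{k+1}$. Then
$$\beta=\frac{2^{k+1}}{2^{k+1}-1+1/\Delta}<\rho,$$
and we choose $\varepsilon$ with $\beta+\varepsilon<\rho$. This fixes $C$, while $D_1$ remains free.

Let $X_1$ contain one end of every edge. Then $G_1$ is a disjoint union of stars with at most $D_1$ leaves each, and these leaves are the unchosen nodes. They form a 2-scattered set. Split them into $D_1$ classes, each containing at most one leaf of every star. As in the proof of Lemma 3.1, each class is 4-scattered when its turn comes. So there is a schedule with $m=\Phi_4^{(D_1)}(1)$ stages.

Take $Q=4D_{m+1}^2$. The conclusion of Lemma 3.2 holds with probability at least $1/2$, and all subgraphs of $\Gamma$ have density at most $1/2$. Hence, for some choice of blocks, $G$ has no $\Delta$-subgraph of density at least $\rho$. It has $Q/2$ edges and, by (1), at most $2Q/D_1$ nodes. Thus $\sigma(G)\ge D_1/4$.

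It remains to bound $Q$. The recursion for $\Phi_r$ says that $D_{\Phi_r(j)}=\Psi_r(D_j)$, where
$$\Psi_{2h}(D)=D^C,\qquad \Psi_r(D)=\Psi_{2r}^{(D^{2r})}(D)\quad\text{for } r\le h.$$
Below, $D\ge2$, and $c_1,\dots,c_5$ are constants independent of $D$ and $D_1$. First,
$$\Psi_h(D)=D^{C^{D^{2h}}}\le A_0^{(c_1)}(D).$$
Next, if $\Psi_{2r}\le A_i^{(c_2)}$, then since $D\le A_i^{(D)}(1)$,
$$\Psi_r(D)\le A_i^{(c_2D^{2r}+D)}(1)=A_{i+1}(c_2D^{2r}+D)\le A_{i+1}^{(c_3)}(D).$$
As $h/2^{k-1}=4$, applying this $k-1$ times gives $\Psi_4\le A_{k-1}^{(c_4)}$. Consequently
$$D_m=\Psi_4^{(D_1)}(D_1)\le A_k\big((c_4+1)D_1\big),\qquad Q=4D_m^{2C}\le A_k(c_5D_1).$$

For large $n$, let $D_1$ be the largest power of two with $c_5D_1<\lambda_k(n)$. Then $|V(G)|\le Q<n$. Take $\lfloor n/|V(G)|\rfloor$ disjoint copies of $G$ and add isolated nodes. The resulting $n$-node graph has at least $nD_1/8=\Omega(n\lambda_k(n))$ edges and no $\Delta$-subgraph of density at least $\rho$. □

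**Remark:** For $h=2$, the same construction has $\beta<2$ and $m=D_1+1$, so $\log\log Q=O(D_1)$. This gives the lower bound in the first row of the table in Section 1.2. The upper bound in that row follows from [9] whenever $\Delta\ge2\rho$.

## 6 Conclusions

For every fixed $\Delta\ge3$, enumerating subgraphs of constant size gives the optimal approximation ratio for Densest Degree-$\Delta$ Subgraph, unless NP = RP. The obstruction is a family of graphs with many edges whose bounded-degree subgraphs are nearly forests. For large $\Delta$, we determined the extremal number of edges up to a constant factor at every density.

Our reduction is randomized and uses the subgraphs that the algorithm returns. We leave open whether it can be derandomized, and whether the same hardness holds for estimating only the optimal value. For a fixed $\Delta$, Theorem 1.3 leaves a short interval of densities between consecutive levels of the hierarchy. Locating the transitions inside these intervals is also open.
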